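# The Cost of Slicing in the Strip Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading exact approach to strip packing cuts the $n$ items into unit-width slices and solves the resulting relaxation as a master problem. Benders' cuts then remove the solutions that cannot be turned back into rectangles. The master is regarded as the easier problem. We prove that, measured by the worst-case size of exact linear formulations, it is the harder one. Let the width and the height be at most $n^c$, for a fixed $c\ge100$. Then the integer hull of the master has worst-case extension complexity $2^{\Theta(n\log n)}$. Once all Benders' cuts are added, that of the integer hull drops to $2^{\Theta(n)}$. Both bounds are unconditional.

The second upper bound comes from a dynamic program that solves strip packing in time $2^{n+o(n)}$ whenever the dimensions have $o(\sqrt n)$ bits. For general algorithms we give a reduction: 3-SAT with $m$ clauses reduces to $2^{o(m/\log m)}$ master instances in that range, each with only $O(m/\log m)$ items. A single-exponential algorithm for the master would thus solve 3-SAT in time $2^{O(m/\log m)}$.

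**Keywords:** Strip packing problem, Benders' decomposition, contiguous relaxation, extended formulation, exact algorithm.

## 1 Introduction

An instance of the *Strip Packing Problem* (SPP) consists of a strip of integer width $W$ and a set $J=\{1,\dots,n\}$ of rectangles with positive integer widths $w_j$ and heights $h_j$. The rectangles have to be placed in the strip, without overlap or rotation, so that the height used is minimum. In the recognition version a height $H$ is also given, and one asks whether the items fit in the $W\times H$ box.

The SPP is a basic model for cutting, loading and scheduling; see the survey by Iori et al. (2021). Since Martello et al. (2003), many exact algorithms have relied on a relaxation in which items are cut into slices.

**Definition 1** *In problem $P|cont|C_{\max}$ each item $j$ is assigned to $w_j$ consecutive unit-width columns of the strip, and adds $h_j$ to the load of each of them. The assignment is feasible if no load exceeds $H$.*

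Exchanging widths and heights gives the recognition version of *bin packing with contiguity constraints* (1CBP), so our results also apply to that problem. The same feasibility question appears in demand strip packing, in parallel task scheduling, and in scheduling with one cumulative resource.

**Definition 2** *Given a feasible assignment, problem $y$-check asks for vertical coordinates that turn it into a packing of height at most $H$.*

Côté, Dell'Amico and Iori (2013) use $P|cont|C_{\max}$ as the master of a Benders' decomposition and $y$-check as the slave. Their method closed benchmark instances that had been open for decades. It rests on the observation that the relaxation is easier than the SPP in practice, and it has motivated further work on formulations of the master (Akçay and Delorme 2024). Both problems are strongly $\mathcal{NP}$-hard, so classical complexity theory does not say whether slicing simplifies anything.

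We show that in the worst case slicing has a cost. A packing is a planar object, and can be assembled while remembering only $O(\sqrt n)$ points and the set of items already used. A sliced packing can realize an arbitrary sparse network, including an expander. The Benders' cuts restore planarity.

### 1.1 Main Contributions of this Paper

- We solve the recognition SPP in time $2^n\big((W+1)(H+1)\big)^{O(\sqrt n)}$ (Theorem 1). For dimensions with $o(\sqrt n)$ bits this is $2^{n+o(n)}$, against $n^{O(n)}$ for the standard enumeration.
- We prove that, for $W,H\le n^c$ with $c\ge 100$ fixed, the smallest linear formulation of the integer hull of the master has worst-case size $2^{\Theta(n\log n)}$ (Theorem 2). Up to the constant in the exponent, no formulation improves on listing all solutions. The lower bound uses only item heights 1 and 3.
- We prove that, in the same range, the corresponding size after all Benders' cuts are added is $2^{\Theta(n)}$ (Theorem 3).
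- We reduce 3-SAT with $m$ clauses to $2^{o(m/\log m)}$ master instances with $n=\Theta(m/\log m)$ items, $W=O(n)$, and heights of at most $n^\varepsilon$ bits, for any fixed $\varepsilon>0$ (Theorem 4).

None of these theorems assumes a complexity hypothesis. They concern the worst case, and do not contradict the good behavior of the decomposition on benchmarks.

## 2 The Master Problem and Its Integer Hulls

### 2.1 Notation

An instance $I$ consists of the items, $W$ and $H$. Columns are numbered from $0$ to $W-1$. An item whose first column is $p$ *starts* at $p$ and *ends* at $p+w_j$. Logarithms are in base 2.

We call $I$ *perfect* if $\sum_j w_jh_j=WH$. In a feasible assignment of a perfect instance every load equals $H$. We then have *conservation*: for $0<p<W$, the items ending at $p$ and the items starting at $p$ have the same total height.

### 2.2 The Two Polytopes

Let $x_{jp}=1$ if item $j$ starts at $p\in\{0,\dots,W-w_j\}$. The master is

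$$\sum_p x_{jp}=1\quad (j\in J),\qquad \sum_{j\in J}\ \sum_{t-w_j<p\le t}h_jx_{jp}\le H\quad(0\le t<W),\qquad x\text{ binary}.\tag{1}$$

Let $P_M(I)$ be the convex hull of the solutions of (1). Let $P_S(I)$ be the convex hull of those that pass $y$-check, which are exactly the solutions that satisfy all combinatorial Benders' cuts.

The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Equations and additional variables are free. It is a lower bound on the number of arcs of any acyclic arc-flow model of $P$. We use three standard facts.

- **(F1)** Taking a face or an affine image does not increase $\mathrm{xc}$, and $\mathrm{xc}(P)$ is at most the number of vertices of $P$.
- **(F2)** $\mathrm{xc}(\mathrm{conv}\bigcup_iP_i)\le\sum_i(\mathrm{xc}(P_i)+1)$ (Balas 1998).
- **(F3)** Take finitely many points of $P$ and finitely many affine functions that are non-negative on $P$. The matrix of their values is a sum of at most $\mathrm{xc}(P)+1$ non-negative rank-one matrices (Yannakakis 1991).

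Côté et al. (2013) restrict $p$ to sums of widths of other items. This does not affect our results. The restriction defines a face, and our hard instances are perfect, so all their solutions satisfy it.

### 2.3 Prior Work

Bin packing can be solved in time $2^n$ times a polynomial (Björklund et al. 2009). Jansen et al. (2016) give $2^{O(n)}$ algorithms for many scheduling and packing problems. For rectangles, enumerating bottom-left packings takes time $n^{O(n)}$; see, e.g., Mari et al. (2023). We know of no published single-exponential algorithm for the SPP with polynomially bounded dimensions. The link between tilings and planar networks goes back to Brooks et al. (1940), and separators were used for approximate packing by Adamaszek and Wiese (2015).

Tiwary et al. (2019) prove an extension complexity bound of $2^{\Omega(n/\log n)}$ for makespan scheduling in assignment variables. Our Lemma 3 is an instance of the lifting method of Göös et al. (2016, 2017) and Kothari et al. (2017), applied to the parity constraints analyzed by Grigoriev (2001). We claim no novelty for that method. The new step is the embedding in (1) with a linear number of items.

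Reductions that shrink a formula by a logarithmic factor are known for graph embedding problems (Cygan et al. 2017). From that work we borrow the idea of guessing how often each value is used. We combine it with the induced matchings of Alon et al. (2013), who used them to avoid interference on a shared communication channel.

Such reductions are usually read through the Exponential Time Hypothesis (ETH), which excludes time $2^{o(m)}$ for 3-SAT (Impagliazzo et al. 2001). Jansen (2026) reports recent claims of subexponential algorithms for 3-SAT that have not yet been fully verified. We therefore state Theorem 4 as a reduction, and do not use ETH to separate the two problems.

## 3 Solution of the Strip Packing Problem

All rectangles in this section have integer corners and lie in the box $R_0=[0,W]\times[0,H]$. Nothing is lost, because items can be pushed down and to the left. Let $B=(W+1)(H+1)$ be the number of integer points of the box.

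### 3.1 Corners

For a rectangle $R$, let $\partial R$ be the function on integer points that equals $+1$ at the bottom-left and top-right corners of $R$, $-1$ at the other two corners, and $0$ elsewhere. The next observation is folklore.

**Lemma 1** *Rectangles $R_1,\dots,R_t$ tile $R_0$ if and only if $\sum_{i=1}^t\partial R_i=\partial R_0$.*

**Proof** The sum of $\partial R$ over the points $(p',r')\le(p,r)$ is 1 if the unit square with bottom-left corner $(p,r)$ lies in $R$, and 0 otherwise. This summation is linear and invertible. The equation therefore says that every unit square of $R_0$ is covered exactly once. □

**Lemma 2** *The $t$ rectangles of a tiling can be ordered so that every partial sum $F_i=\partial R_1+\dots+\partial R_i$ has $O(\sqrt t)$ non-zero values, all in $\{-4,\dots,4\}$.*

**Proof** Join the center of each tile to its four corners. The resulting graph is planar, and has maximum degree 4 and at most $5t$ vertices.

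By Lipton and Tarjan (1979), the $\nu$ vertices of a planar graph can be split into sets $V_1,V_0,V_2$ with $|V_1|,|V_2|\le2\nu/3$, $|V_0|\le\sqrt{8\nu}$, and no edge between $V_1$ and $V_2$. List $V_1$ recursively, then $V_0$, then $V_2$ recursively. The largest number $e(\nu)$ of edges leaving a prefix of the list satisfies $e(\nu)\le e(2\nu/3)+4\sqrt{8\nu}$. Hence $e(\nu)=O(\sqrt\nu)$.

Order the tiles as their centers appear in the list. A point that is a corner both of one of the first $i$ tiles and of a later tile is incident to an edge leaving the corresponding prefix. There are thus $O(\sqrt t)$ such points. At any other point $F_i$ equals $0$ or, by Lemma 1, $\partial R_0$. Finally, a point is a corner of at most four tiles. □

### 3.2 The Dynamic Program

**Theorem 1** *The recognition SPP and problem $y$-check can be solved in time $2^nB^{O(\sqrt n)}$, and $\mathrm{xc}(P_S(I))\le2^nB^{O(\sqrt n)}$. In particular, the SPP can be solved in time $2^{n+o(n)}$ if $\log(W\sum_jh_j)=o(\sqrt n)$.*

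**Proof** Fix a large constant $\gamma$. We build an acyclic network with nodes $(i,S,F)$. Here $0\le i\le\gamma n$, $S\subseteq J$, and $F$ maps the integer points of the box to $\{-4,\dots,4\}$ and has at most $\gamma\sqrt n$ non-zero values. For every rectangle $R$, the following arcs leave $(i,S,F)$, provided that their heads are nodes:

1. a *waste arc* to $(i+1,S,F+\partial R)$;
2. an *item arc* to $(i+1,S\cup\{j\},F+\partial R)$, for each $j\notin S$ that has the dimensions of $R$.

The source is $(0,\emptyset,0)$ and the terminals are the nodes $(i,J,\partial R_0)$. There are $(9B)^{O(\sqrt n)}$ functions $F$, so the network can be built in time $2^nB^{O(\sqrt n)}$.

By Lemma 1, the rectangles on a path from the source to a terminal tile the box, so the item arcs of the path give a packing. Conversely, take a packing and extend the vertical sides of the items until they meet an item or the border. This standard decomposition cuts the empty area into $O(n)$ rectangles. By Lemma 2, the resulting tiling is represented by a path.

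Feasibility is therefore a reachability question. For $y$-check, we first delete the item arcs with the wrong starting column. For the minimum height, we use binary search on $H\le\sum_jh_j$.

The unit flows from the source to the terminals are the convex combinations of paths. They are described by equations and one non-negativity constraint per arc. Let $x_{jp}$ be the total flow on the item arcs that start $j$ at $p$. This maps the flow polytope onto $P_S(I)$. □

## 4 Linear Formulations Before and After the Cuts

For fixed $c$, let $\mathcal I_c(n)$ be the set of instances with at most $n$ items and $W,H\le n^c$.

### 4.1 A Labelling Polytope

Let $G=(V,E)$ be a connected cubic graph with $\nu$ vertices and $N$ edges. Write $\delta(U)$ for the set of edges leaving $U\subseteq V$, and $[q]=\{1,\dots,q\}$.

A *labelling* is a vector $a\in[q]^E$. For $v\in V$ and $\tau\in[q]^{\delta(v)}$, put $\chi^a_{v,\tau}=1$ if $a$ agrees with $\tau$ on $\delta(v)$, and $\chi^a_{v,\tau}=0$ otherwise. Let $L(G,q)$ be the convex hull of the vectors $\chi^a$.

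**Lemma 3** *Let $N$ be sufficiently large, $q\ge N^{32}$ and $3\le k\le N$, with $k$ an integer. Suppose that $|\delta(U)|>k$ whenever $\nu/3\le|U|\le2\nu/3$. Then $\mathrm{xc}(L(G,q))\ge N^k$.*

The proof is given in Appendix 7.1.

For every $\nu=6\cdot2^i$ there is a simple cubic bipartite graph whose second largest eigenvalue is at most $2\sqrt2$ (Marcus et al. 2015). In such a graph $|\delta(U)|\ge(3-2\sqrt2)|U|(\nu-|U|)/\nu$, so we may take $k=\lfloor\nu/30\rfloor$. With $D=\lceil\sqrt N\rceil$ and $q=D^{64}$ we obtain

$$\mathrm{xc}(L(G,q))\ge2^{\Omega(N\log N)}.\tag{2}$$

### 4.2 Before the Cuts

**Theorem 2** *For every fixed $c\ge100$,*
$$\max_{I\in\mathcal I_c(n)}\mathrm{xc}(P_M(I))=2^{\Theta(n\log n)}.$$
*The lower bound is attained by perfect instances with item heights 1 and 3.*

**Proof** The upper bound follows from (F1), since (1) has at most $W^n$ solutions.

For the lower bound take $G$, $D$ and $q$ as in (2). Call the two sides of $G$ left and right, and color the edges properly with three colors. View a label as 64 digits in $\{0,\dots,D-1\}$. A *state* is a vector $s=(s_0,\dots,s_{191})$ of such digits, with 64 digits for each color.

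**The network.** We build an acyclic network with a source and a sink. Every arc has a height and is either a *link* or a *step*. Each step is associated with one of the 192 digit positions.

- For each left vertex $u$, a link goes from the source to the first node of a chain of 192 steps, one per position. The last node of the chain is called $u$. These arcs have height 3.
- For each right vertex $v$, a chain of 192 steps, one per position, starts at a node called $v$. A link joins its last node to the sink. These arcs have height 3.
- For each edge $uv$, a link goes from $u$ to a chain of 128 steps, one for each position that does not belong to the color of $uv$. A link joins the end of this chain to $v$. These arcs have height 1.

The heights form a flow of value $N$, and there are $\Theta(N)$ arcs. Number the nodes $0,\dots,T$ in topological order, with consecutive numbers along each chain. Put $K=(2D)^{192}$, $W=TK$ and $H=N$. The *points* of node $t$ are the integers

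$$p(t,s)=tK+\sum_{\ell=0}^{191}s_\ell(2D)^\ell,$$

where $s$ is any state. For the source and the sink we allow only $s=0$. All these points are distinct.

**The instances.** A labelling $a$ gives a state to every node, as follows. A node $v\in V$ receives the three labels at $v$. Links keep the state, and each step changes only its own digit. The three types of chain thus go from $0$ to the state of $u$, from the state of $v$ to $0$, and from the state of $u$ to that of $v$. The last is possible because the two states share the label of $uv$.

For each arc create an item with the height of the arc, and with width equal to the distance between the points of its two ends. Call this instance $I_a$. Placing every item between its two points gives load $H$ in all columns, so $I_a$ is perfect.

The link items do not depend on $a$. A step item has width $K+\Delta(2D)^\ell$ with $|\Delta|<D$. We record its *kind* $(h,\ell,\Delta)$, where $h$ is its height. The instance is determined by the number of step items of each of the $O(D)$ kinds. Hence only $2^{O(\sqrt N\log N)}$ different instances occur.

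**A face.** For such an instance $I$, define a face $F(I)$ of $P_M(I)$ by setting $x_{jp}=0$ except in two cases:

- $j$ is the item of a link $(t,t')$, and $p$ and $p+w_j$ are points of $t$ and $t'$;
- $j$ has kind $(h,\ell,\Delta)$, and $p$ and $p+w_j$ are points of the tail and the head of some step with height $h$ and position $\ell$.

Consider an integer point of $F(I)$. Every item lies on an arc, and every link carries exactly one item. A step is the only arc leaving its tail. By induction along the topological order, conservation summed over the points of the tail shows that every step also carries exactly one item.

Every inner node has a single entering arc or a single leaving arc. Conservation then forces all items incident to the node to use the same point, so every node has a state.

A link keeps the state. A step with position $\ell$ changes only digit $\ell$, because an integer has at most one representation in base $2D$ with digits of absolute value less than $D$. Therefore, for each edge $uv$, the states of $u$ and $v$ agree on the digits of its color. They define a labelling $a'$, and the linear map

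$$\chi_{v,\tau}=\tfrac13\sum_jh_j\,x_{j,p(v,\tau)}$$

sends our integer point to $\chi^{a'}$.

The image of $F(I)$ is thus contained in $L(G,q)$, and the image of $F(I_a)$ contains $\chi^a$. So $L(G,q)$ is the convex hull of these images. By (F1), (F2) and (2), one of the instances has $\mathrm{xc}(P_M(I))\ge2^{\Omega(N\log N)}$.

Given $n$, choose the largest $\nu=6\cdot2^i$ for which the network has at most $n$ arcs. Then $N=\Theta(n)$ and $n\ge128N$. Hence $2D\le\sqrt n$, $W\le n^{97}$ and $H\le n$. □

### 4.3 After the Cuts

**Theorem 3** *For every fixed $c\ge2$,*
$$\max_{I\in\mathcal I_c(n)}\mathrm{xc}(P_S(I))=2^{\Theta(n)}.$$

**Proof** Theorem 1 gives the upper bound $2^{n+O(\sqrt n\log n)}$. For the lower bound we use the theorem of Rothvoss (2017): for even $m$, the perfect matching polytope of the complete graph $K_m$ has extension complexity $2^{\Omega(m)}$.

Let $H=1$ and let all heights be 1, so that $P_S=P_M$. Let $W=m(m-1)$ and number the edges of $K_m$ from 0. For edge $e=uv$ with $u<v$, reserve column $2e$ for $u$ and column $2e+1$ for $v$. Create one item of width 1 for each vertex.

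A perfect matching places these items in the columns of its edges, and leaves at most $m/2+1$ gaps of even length. Put $D=\lceil\sqrt m\rceil$. Each gap can be filled by at most four *fillers* of widths $2\Delta D^\ell$, with $1\le\Delta<D$ and $0\le\ell\le3$. Every perfect matching thus yields a perfect instance with at most $3m+4$ items, and only $2^{O(\sqrt m\log m)}$ instances occur.

In each instance take the face in which vertex items use only their reserved columns and fillers start only at even positions. A filler covers both columns of an edge or neither. Since all columns are covered, an integer point of the face describes a perfect matching. Its incidence vector is $(x_{u,2e})_{e=uv,\,u<v}$.

The matching polytope is the convex hull of the images of these faces. The bound follows from (F1) and (F2). □

## 5 Complexity of the Master Problem

Theorem 2 concerns linear formulations. The next result concerns all algorithms.

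**Theorem 4** *Fix $\varepsilon>0$. From a 3-CNF formula with a sufficiently large number $m$ of clauses, one can compute in time $2^{o(m/\log m)}$ a list of instances with $n=\Theta(m/\log m)$, $W=O(n)$ and $\log H\le n^\varepsilon$. The formula is satisfiable if and only if (1) is feasible for some instance in the list.*

Thus an algorithm for the master with running time $2^{O(n)}$ on these instances would solve 3-SAT in time $2^{O(m/\log m)}$. One with running time $2^{o(n\log n)}$ would solve it in time $2^{o(m)}$. For $\varepsilon<1/2$, Theorem 1 solves the SPP on the same instances in time $2^{n+o(n)}$.

Each item has to represent a choice among $n^{\Omega(1)}$ options. We cannot afford one item for every option of every choice, so different choices must share items. A shared item then carries the data of all of them. Induced matchings will send the unwanted data to places where they are not read.

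### 5.1 From Clauses to Line Sums

Fix an integer $d\ge\max\{5,6/\varepsilon\}$ and put $L=2d-1$. Hidden constants may depend on $d$. For an integer $\beta\ge1$ let

$$k=24L\beta,\qquad q=2^k,\qquad D=2^{3L\beta}=q^{1/8},\qquad Q=\{0,\dots,q-1\}.$$

Take the least $\beta$ with $\beta q^d\ge m$. Then $q^d=\Theta(m/\log m)$. The elements of $Q^d$ are called *cells*. A *line* in direction $i$ is a set of $q$ cells that differ only in coordinate $i$. An *option* is a number in $\{0,\dots,D-1\}$.

**Lemma 4** *One can compute in polynomial time integers $f_{i,z}(o)$ and $\tau(\lambda)$ in $[0,D^q)$ with the following property. The formula is satisfiable if and only if the cells $z$ can be given options $o_z$ such that*

$$\sum_{z\in\lambda}f_{i,z}(o_z)=\tau(\lambda)\qquad\text{for every direction }i\text{ and every line }\lambda\text{ in direction }i.\tag{3}$$

**Proof** By repeating literals and clauses, we may assume that there are exactly $\beta q^d$ clauses with three literals each. Put $\beta$ clauses in each cell, so that the occurrences of variables are indexed by $\Omega=Q^d\times[3\beta]$. Let $\pi$ be a permutation of $\Omega$ whose cycles are the sets of occurrences of the variables. A truth assignment is a vector $\xi^0\in\{0,1\}^\Omega$ with $\xi^0\circ\pi=\xi^0$.

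We factor $\pi$ as in a rearrangeable network (Beneš 1965). Any permutation of a product $X\times Y$ is a product of three permutations. The outer two keep the $X$-coordinate, and the middle one keeps the $Y$-coordinate. To see this, join the $X$-coordinate of each element to that of its image. This gives a $|Y|$-regular bipartite multigraph, and a proper edge coloring with color set $Y$ gives the intermediate $Y$-coordinates.

Apply this with $Y$ the last factor $Q$, and then recursively to each slice of the middle permutation. We get $\pi=\sigma_1\circ\dots\circ\sigma_L$. Each $\sigma_\ell$ moves occurrences only within lines of one direction, and each direction is used at most twice.

Introduce $\xi^1,\dots,\xi^{L-1}\in\{0,1\}^\Omega$ and put $\xi^L=\xi^0$. Then $\xi^0\circ\pi=\xi^0$ if and only if the following equations can be satisfied:

$$\xi^\ell(\omega)+\big(1-\xi^{\ell-1}(\sigma_\ell\omega)\big)=1\qquad(1\le\ell\le L,\ \omega\in\Omega).$$

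Let the options of a cell list the values of its $3L\beta$ bits for which $\xi^0$ satisfies its clauses. This list is non-empty, and we pad it to length $D$ by repetition.

Each equation belongs to a line in the direction of $\sigma_\ell$, and a line has at most $6\beta q$ equations. Multiply them by $1,3,9,\dots$ and add them. Every left-hand side lies in $\{0,1,2\}$, so the sum is equivalent to the separate equations. Grouping its terms by cell gives (3), with all numbers below $3^{6\beta q}\le D^q$. □

### 5.2 Two Tools

Identify the elements of $Q$ with their $k$ binary digits. Let $\mathrm{dist}$ be the Hamming distance, and put

$$\kappa(p,r)=\lfloor32\,\mathrm{dist}(p,r)/k\rfloor\in\{0,\dots,32\}.$$

The first tool is a variant of the constructions of Alon et al. (2013).

**Lemma 5** *The set $Q\times Q$ can be partitioned, in time polynomial in $q$, into at most $q^{1.8}$ classes with the following properties. In each class, $p+r$ and $\kappa(p,r)$ are constant. For distinct pairs $(p,r)$ and $(p',r')$ of a class, $\kappa(p,r')\ne\kappa(p,r)$.*

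**Proof** Color $Q$ greedily so that distinct words of the same color have distance more than $k/32$. The number of colors is at most the size of a Hamming ball of radius $k/32$, which is at most $2^{0.201k}$ by the entropy bound.

Classify $(p,r)$ by the color of $p$ and by the digitwise sum of $p$ and $r$ in $\{0,1,2\}^k$. There are at most $3^k2^{0.201k}\le q^{1.8}$ classes. The digitwise sum determines both $p+r$ and the set of digits on which $p$ and $r$ differ.

For distinct pairs of a class, $p$ and $p'$ are distinct and differ only on that set. Hence

$$\mathrm{dist}(p,r')=\mathrm{dist}(p,r)-\mathrm{dist}(p,p')<\mathrm{dist}(p,r)-k/32.\qquad□$$

The second tool lets us use vectors as heights and prescribe the load of every column.

**Lemma 6** *Let $W\ge2$. Suppose that we are given items with widths $w_j$ and non-zero vectors $g_j\in\mathbb Z_{\ge0}^K$, and vectors $\Lambda_0,\dots,\Lambda_{W-1}\in\mathbb Z_{\ge0}^K$ with $\sum_jw_jg_j=\sum_t\Lambda_t$. One can build in polynomial time an instance of width $W$, with $3W-2$ further items, whose master is feasible if and only if the given items can be placed with load $\Lambda_t$ in every column $t$. If $A$ bounds $W$, the number of items and all entries, then $\log H=O(K\log A)$.*

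**Proof** Let $\Lambda^*$ be the componentwise maximum of the $\Lambda_t$. Append three components, equal to zero on the given items. Add the following items:

- for $0\le t<W$, an item $U_t$ of width 1 and vector $(\Lambda^*-\Lambda_t;\,1,\,t,\,W-1-t)$;
- for $1\le s<W$, items $X_s$ and $Y_s$ of width $s$, with vectors $(0;0,1,0)$ and $(0;0,0,1)$.

The capacity is $(\Lambda^*;1,W-1,W-1)$. Read all vectors as integers, in a base larger than the total of any component over all items. The instance is perfect and no carries occur. An assignment is therefore feasible exactly when every column has vector load equal to the capacity.

Given a placement with loads $\Lambda_t$, put $U_t$ in column $t$, align the $X_s$ to the left and align the $Y_s$ to the right. This assignment is feasible.

Conversely, in a feasible assignment each column holds exactly one item $U_t$. The column of $U_{W-1}$ is not covered by $X_{W-1}$, so after a reflection it is the last column. By the third new component, all $Y_s$ cover this column. Column $t$ is then covered by exactly $t$ of them, so it holds $U_t$. The given items have load $\Lambda_t$ there. □

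### 5.3 Proof of Theorem 4

We build a bipartite network whose arcs go from *left* nodes to *right* nodes. Each node has a position, and the *length* of an arc is the distance between its ends. The arcs are partitioned into *pools*. A pool has at most $q$ arcs, all of the same length and with distinct tails. An arc of pool $\Pi$ that takes option $o$ carries a vector $g_\Pi(o)$. A node *checks* a component by requiring that its sum over the incident arcs equal a target.

Put $W=8(d+2)q^d$. There will be $d+1$ families of nodes on each side. The left families have offsets $2tq^d$ and the right families have offsets $W-2tq^d$, for $t=1,\dots,d+1$. Every position is at distance less than $q^d$ from the offset of its family. Left positions thus lie in $(0,W/4)$ and right positions in $(3W/4,W)$.

**Step 1: Main arcs.** For each direction $i$ fix distinct indices $a=a(i)$ and $b=b(i)$ in $\{3,\dots,d\}\setminus\{i\}$. For each cell $z$ create an arc $(i,z)$.

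Its tail belongs to left family $i$ and is indexed by the coordinates of $z$ other than $z_i$ and $z_b$. Its head belongs to a right family common to all directions, and is indexed by $(z_3,\dots,z_d)$. Relative to their offsets, the positions of the tail and the head are

$$\sum_{j\notin\{i,b\}}z_jq^{j-1}-z_aq^{b-1}\qquad\text{and}\qquad\sum_{j\ge3}z_jq^{j-1}.$$

Each is an injective linear function of the $d-2$ indices of the node. The length depends on $z_a$ and $z_b$ only through $z_a+z_b$.

A pool consists of the arcs that have the same $i$, the same coordinates outside $\{a,b\}$, and $(z_a,z_b)$ in the same class of Lemma 5. Its arcs have equal lengths and distinct values of $z_a$, as required. They also have distinct values of $z_b$, and share $z_1$ and $z_2$.

Vectors have *line components* indexed by $Q\times\{0,\dots,32\}$, and *copy components* indexed by $Q^2\times[d-1]$. For a pool $\Pi$ in direction $i$, the vector $g_\Pi(o)$ is zero except for the following entries:

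- $f_{i,z'}(o)$ in line component $(z'_b,\kappa(z'_a,z'_b))$, for every arc $(i,z')\in\Pi$;
- $o$ in copy component $(z_1,z_2,i)$, if $i<d$;
- $D-1-o$ in copy component $(z_1,z_2,i-1)$, if $i>1$.

A right node checks every copy component, with target $D-1$. These checks say that the $d$ arcs of each cell take the same option.

Now consider a left node of family $i$, and let $p$ be its index $z_a$. For each $r\in Q$, its arcs with $z_b=r$ correspond to a line $\lambda$ in direction $i$. The node checks component $(r,\kappa(p,r))$, with target $\tau(\lambda)$.

An arc $(i,z)$ at this node, with $z_b=r$, contributes $f_{i,z}(o)$ to that component. Its other line entries lie in components $(r',\kappa(p',r'))$, where $(p',r')$ is another pair of its class. By Lemma 5,

$$\kappa(p',r')=\kappa(p,r)\ne\kappa(p,r'),$$

so the node checks none of them. Hence all checks can be met if and only if (3) has a solution.

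**Step 2: Unchecked components.** A node has at most $dq^2\le D^{17}$ main arcs. Their sum in component $\gamma$ is less than $D^{\ell_\gamma}$, where $\ell_\gamma=q+17$ for a line component and $\ell_\gamma=18$ for a copy component. Note that $\sum_\gamma\ell_\gamma=O(q^2)$.

For each node and each component $\gamma$ that it does not check, add $\ell_\gamma$ incident *slack arcs*, numbered $\ell=0,\dots,\ell_\gamma-1$. Under option $o$, slack arc $\ell$ carries $oD^\ell$ in component $\gamma$ and zero elsewhere. The node now checks $\gamma$ with target $D^{\ell_\gamma}-1$. This check can be met whatever options the main arcs take.

The other end of a slack arc is a new node, called a *dump*. Each of the $d+1$ families of Step 1 gets its own family of dumps on the opposite side. Suppose that a node has index $y\in Q^{d-2}$ and relative position $\varphi(y)$. Then its dump has relative position $\varphi(0,y_2,\dots,y_{d-2})$. By linearity, within a family the length of a slack arc depends only on $y_1$.

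A pool of slack arcs is obtained by fixing the family, $\gamma$, $\ell$, and all coordinates of $y$ except $y_2$. It has at most $q$ arcs, with equal lengths and distinct tails.

The network now has $O(q^d)$ arcs and $O(q^{d-3})$ dumps. It has $O(q^{d-0.2})$ main pools and $O(q^{d-1})$ slack pools.

**Step 3: Guessing.** For each pool, guess how many of its arcs take each option. For each dump, guess the sum of the incident vectors, and let the dump check all components against this guess. A pool needs $O(D\log q)$ bits and a dump needs $O(q^2\log q)$ bits. The number of guesses is therefore

$$2^{O(q^{d-0.075}\log q)}=2^{o(m/\log m)}.$$

The formula is satisfiable if and only if, for some guess, there are options with the guessed multiplicities that meet all targets.

**Step 4: Items.** Every node has $O(q^3)$ arcs. We can thus color the pools greedily with $O(q^4)$ colors, so that pools having arcs with a common tail get different colors.

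Number the pools, and add two *tag* components for each color. All vectors of pool number $t$ have entries $(1,t)$ in the tag components of its color, and zero in the other tag components. Extend the target of each node by the sum of the tags of its arcs.

For each pool $\Pi$ and option $o$, create the guessed number of items with vector $g_\Pi(o)$ and with width equal to the length of the arcs of $\Pi$. Let $\Lambda_t$ be the sum of the targets of the left nodes with position at most $t$, minus the same sum for the right nodes. Options that have the guessed multiplicities and meet all targets give a placement with loads $\Lambda_t$.

Conversely, take a placement with loads $\Lambda_t$. Every item is wider than $W/2$, so it starts before $W/2$ and ends after $W/2$. Comparing consecutive loads shows that the items starting at a left node sum to its target, and that no item starts elsewhere. It also shows that the items ending at a right node sum to its target.

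By the tags, the items starting at a left node are exactly one item from the pool of each of its arcs. Each of them ends at the head of that arc. We thus obtain options that meet all targets.

Discard a guess if some $\Lambda_t$ has a negative entry or if $\sum_jw_jg_j\neq\sum_t\Lambda_t$, since no placement exists in that case. Apply Lemma 6 to every other guess. The resulting instances have $n=\Theta(q^d)$ and $W=O(n)$. There are $O(q^4)$ components, with entries at most $2^{O(q\log q)}$. For large $m$ this gives $\log H=O(q^5\log q)\le q^6\le n^\varepsilon$. □

## 6 Conclusions

For dimensions bounded by a sufficiently large fixed polynomial, we determined the worst-case size of exact linear formulations of the Benders' master, up to constants in the exponents. It is $2^{\Theta(n\log n)}$ before the cuts and $2^{\Theta(n)}$ after them. We also gave a single-exponential algorithm for the SPP when the dimensions have $o(\sqrt n)$ bits. Such an algorithm for the relaxation would solve 3-SAT in time $2^{O(m/\log m)}$.

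Our results do not give an unconditional separation for arbitrary algorithms. Theorem 4 uses heights of $n^\varepsilon$ bits, and we do not know whether the master can be solved in time $2^{O(n)}$ when all dimensions are polynomially bounded. It would also be useful to find a relaxation that is as tight in practice as $P|cont|C_{\max}$ and keeps the planar structure of a packing.

## 7 Appendix

### 7.1 Proof of Lemma 3

Densities and norms refer to uniform distributions, and so do expectations unless stated otherwise. For $z\in\{\pm1\}^E$ and $S\subseteq E$, write $z^S=\prod_{e\in S}z_e$. We use the inequality of Bonami (1970): a multilinear polynomial $\phi$ of degree $\ell$ in independent uniform signs satisfies $\|\phi\|_s\le(s-1)^{\ell/2}\|\phi\|_2$ for $s\ge2$.

**A test function.** Give one vertex the sign $\epsilon_v=-1$ and all others the sign $+1$. Write $\epsilon_U=\prod_{v\in U}\epsilon_v$, and put

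$$f(z)=\sum_{v\in V}\frac{1-\epsilon_vz^{\delta(v)}}2-1.$$

The product of the numbers $\epsilon_vz^{\delta(v)}$ is $-1$, so $0\le f\le N$. Call $U\subseteq V$ *small* if $|U|<\nu/3$ and $|\delta(U)|\le k$, and define

$$\Phi(z)=\sum_{U\text{ small}}\epsilon_Uz^{\delta(U)}.$$

Since $G$ is connected, distinct small sets have distinct cuts. The empty set and all singletons are small. Therefore

$$|\Phi|\le N^k,\qquad\mathbb E[\Phi]=1,\qquad\mathbb E[\Phi f]=-1.\tag{4}$$

Fix $A\subseteq E$ with $|A|\le k$. The small sets whose cut lies in $A$ form a group under symmetric difference. Indeed, the symmetric difference of two of them has its cut in $A$ and has fewer than $2\nu/3$ vertices. By the hypothesis on $G$, it has fewer than $\nu/3$.

The average of $\Phi$ over the variables outside $A$ is the sum over this group of the character $U\mapsto\epsilon_Uz^{\delta(U)}$. Such a sum is either zero or the order of the group. Thus

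$$\mathbb E[\Phi g]\ge0\quad\text{for every }g\ge0\text{ that depends on at most }k\text{ variables}.\tag{5}$$

For $a\in[q]^E$ and $y\in\{\pm1\}^{E\times[q]}$, define $z(a,y)$ by $z_e=y_{e,a_e}$.

**Claim** *If $a$ and $y$ are independent and both have density at most $N^{4k}$, then the expected value of $\Phi(z(a,y))$ is at least $-3N^{-k}$.*

**Proof of the claim** We first split the distribution of $a$ into pieces. While the remaining mass is at least $N^{-2k}$, normalize it, which gives a density at most $N^{6k}$. Choose an inclusion-maximal set $C\subseteq E$ such that some value of $a|_C$ has probability at least $q^{-|C|/2}$. The empty set qualifies, so $C$ exists. Remove the event that $a|_C$ has this value, and call it a piece.

Each piece has two properties:

- We have $q^{-|C|/2}\le N^{6k}q^{-|C|}$, so $|C|\le k/2$.
- By maximality, for every non-empty $S\subseteq E\setminus C$, each value of $a|_S$ has probability less than $q^{-|S|/2}$ within the piece.

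The process ends because the support shrinks. By (4), the mass left at the end contributes at least $-N^{-k}$.

Fix a piece. On it, $z|_C$ is a function of $y$ alone, and we condition on its value $\rho$. The values $\rho$ with probability below $N^{-3k}$ contribute at least $-2^{k/2}N^{-2k}\ge-N^{-k}$ in total. For any other value, $a$ and $y$ remain independent, and $y$ has a density $\psi\le N^{7k}$.

For non-empty $S\subseteq E\setminus C$, let $\phi_S(y)$ be the mean of $\prod_{e\in S}y_{e,a_e}$ when $a$ is drawn from the piece. This is a multilinear polynomial of degree $|S|$. Its coefficients are the probabilities of the values of $a|_S$, so $\|\phi_S\|_2^2\le q^{-|S|/2}$.

The conditional mean of $z^S$ is $\eta_S=\mathbb E[\psi\phi_S]$. Jensen's and Bonami's inequalities with $s=N^2$ give, for large $N$,

$$|\eta_S|\le\|\psi\|_\infty^{1/s}\,\|\phi_S\|_s\le2N^{|S|}q^{-|S|/4}\le2N^{-7|S|}.$$

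It follows that $\sum_S|\eta_S|<1$ and $\sum_{|S|>k/2}|\eta_S|\le4N^{-3k}$. The conditional density of $z$ is

$$2^{|C|}\,\mathbf 1[z|_C=\rho]\,\Big(1+\sum_S\eta_Sz^S\Big).$$

We write

$$1+\sum_{|S|\le k/2}\eta_Sz^S=\Big(1-\sum_{|S|\le k/2}|\eta_S|\Big)+\sum_{|S|\le k/2}\big(|\eta_S|+\eta_Sz^S\big).$$

After multiplication by the indicator, each term is non-negative and depends on at most $k$ variables. By (5), these terms contribute a non-negative amount to the mean of $\Phi$. The terms with $|S|>k/2$ contribute at least $-4N^{-2k}\ge-N^{-k}$. Averaging over $\rho$ and over the pieces proves the claim. □

**The factorization.** For fixed $y$, the number $f(z(a,y))$ is an affine function of $\chi^a$, because each term of $f$ depends only on the labels at one vertex. This function is non-negative on $L(G,q)$.

Suppose that $\mathrm{xc}(L(G,q))<N^k$. By (F3),

$$f(z(a,y))=\sum_{i=1}^{R}\lambda_i\,\alpha_i(a)\,\psi_i(y),\qquad R\le N^k,$$

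where $\lambda_i>0$ and $\alpha_i,\psi_i$ are densities. Since $f\le N$, we have $\sum_i\lambda_i\le N$ and $\lambda_i\|\alpha_i\|_\infty\|\psi_i\|_\infty\le N$.

Multiply the identity by $\Phi(z(a,y))$ and average over uniform $a$ and $y$. Then $z(a,y)$ is uniform, so the left-hand side gives $-1$ by (4).

On the right-hand side, the terms with $\lambda_i\le N^{-3k}$ give at least $-N^{-k}$ in total. In every other term both densities are at most $N^{4k}$, so the claim applies. We obtain

$$-1\ge-N^{-k}-3N^{1-k},$$

which is false for $k\ge3$ and large $N$. □
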